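# Pilot Compute Determines How Far Scaling Laws of Unknown Form Extrapolate

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling study spends compute on small pilot runs to forecast a large run and to choose its tokens-per-parameter (TPP) ratio. We determine how much compute this takes when the loss is an arbitrary mixture of power laws in model size and data, with unknown exponents and any number of terms. We find the minimax forecast error over all adaptive designs, at every target size, up to a polylogarithmic factor. Forecasting a run of compute $T$ to accuracy $\delta$ costs
$$\exp\Big((\pi+o(1))\sqrt{\log T\,\log(1/\delta)}\Big)$$
when $1\ll\log(1/\delta)\ll\log T$. Once $\delta\le T^{-(\pi-2)/4}$, extrapolation has no advantage in the exponent over replicating the target run. An explicit nonadaptive ladder attains these limits, and its largest run is the budget raised to the power $2/\pi$. Choosing the compute-optimal allocation is strictly cheaper than forecasting: for $\log\log T\ll\log(1/\delta)\ll\log T$, regret $\delta$ has the same price with $\pi$ replaced by the sharp constant $2.8016\ldots$ Finally, finitely many fixed TPP ratios leave an error floor at every budget, and a narrow fan of ratios multiplies the effective target compute by the TPP mismatch.

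## 1 Introduction

Scaling laws are fitted to answer two questions about a run that has not been trained: what loss will it reach, and how should its compute be divided between parameters $N$ and tokens $D$ (Kaplan et al., 2020; Hoffmann et al., 2022)? Kricheli et al. (2026) showed that the answers depend on where the pilot runs are placed. Fits on one ray $D=kN$ are ill-conditioned, and spreading the ratios restores the conditioning of the scale coefficients.

Their analysis linearizes a given parametric law and does not charge for the runs. Bias from a wrong functional form enters as an unquantified term, although they trace some of their largest errors to it. The form itself remains disputed (Videau et al., 2026). The design question behind their work is therefore open: *when the form is unknown, how much compute does reliable extrapolation take, and which runs should it buy?*

We answer this question for the convex class generated by all power laws. It contains the Chinchilla law together with any positive correction and interaction terms.

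**Key contributions.** (i) Matching non-asymptotic bounds on the forecast error of adaptive, budgeted studies, with an explicit optimal design (Theorem 1, Corollary 1); (ii) the sharp price of the compute-optimal allocation (Theorem 2); (iii) the cost of restricted TPP coverage (Theorem 3); and (iv) stability of the square-root law under bounded exponents and under an unknown outer exponent, which covers the Kaplan and Droppo-Elibol forms (Proposition 1).

**Paper road-map.** Section 2 reviews earlier work. Section 3 states the results, and Section 4 gives their consequences and limits. Appendix A lists notation, and Appendix B contains all proofs.

## 2 Related work

Mlodozeniec and Frei (2026) show that nearly optimal fits of one parametric law can extrapolate very differently, and they certify the range of such predictions. Li et al. (2026) pose scaling-law fitting as sequential design under a compute budget and give an acquisition rule. Schram et al. (2026) allocate the budget by pruning runs. Videau et al. (2026) study the outer-exponent form of Busbridge et al. (2025) with sparse, cheap grids. To our knowledge, earlier work does not determine the least compute that an arbitrary procedure needs.

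Optimal extrapolation designs for polynomials go back to Hoel and Levine (1964), and Demanet and Townsend (2019) treat noisy analytic functions. The closest mathematical result is that of Brown and Grabovsky (2024). They prove that completely monotone functions agreeing to precision $\epsilon$ on $[0,b]$ can differ at $\tau>b$ by $\epsilon^{(2/\pi)\arcsin(b/\tau)+o(1)}$, and by no more. There the interval is fixed and the precision is given uniformly across it. Their exponent reappears as the first term of (1) below. Lemaire and Pagès (2017) analyze the cost of noisy Richardson extrapolation with known exponents.

Several of our tools are established. Two-point bounds for linear functionals were shown to be tight by Donoho and Liu (1991), and Polyanskiy and Wu (2019) evaluate them for mixtures by complex analysis. Weighted potentials with a free endpoint are treated by Saff and Totik (1997) and used for extrapolation by Batenkov et al. (2019). Tanaka and Sugihara (2019) interpolate with Blaschke products at nodes chosen by a Green potential. Root-exponential rates from such products originate with Newman (1964).

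**Relative to classical extrapolation analyses,** this paper adds:

1. an exact solution of the problem in which range and precision are both bought from one budget, uniformly in the target size;
2. a second extremal problem for the allocation, which is a nonlinear decision, together with its solution;
3. the effect of two-dimensional constraints on the design.

## 3 Formal analysis

In plain terms, small runs can be measured precisely but are far from the target, while large runs are closer but can be repeated only a few times. Mixtures of power laws are analytic in log-scale, and this makes the trade-off exactly solvable.

We measure $N$, $D$ and compute in units of the smallest admissible run, and scale the loss to be at most $1$ there. A run is a point $x=(\log N,\log D)\in[0,\infty)^2$. It costs $ND=e^{|x|}$, where $|x|=x_1+x_2$. The letter $c$ denotes positive absolute constants that may change between occurrences.

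**Definition 1 (Power-law mixtures).** The class $\mathcal P$ consists of the laws
$$L(x)=\int N^{-\alpha}D^{-\beta}\,d\mu(\alpha,\beta),$$
where $\mu$ is a positive measure on $[0,\infty)^2$ of mass at most $1$.

The Chinchilla law has three atoms, at $(0,0)$, $(\alpha,0)$ and $(0,\beta)$.

**Definition 2 (Budgeted study).** A study chooses runs $x^{(1)},x^{(2)},\dots$, possibly at random and depending on earlier results. It observes $L(x^{(i)})$ plus independent $\mathcal N(0,\sigma^2)$ noise. The total cost is at most $C$, and no single run costs more than a cap $M\in[e,\infty]$. Unless a cap is mentioned, $M=\infty$.

For a target $x^*$ of compute $T$, the *minimax forecast error* is
$$\mathcal R=\inf\ \sup_{L\in\mathcal P}\ \mathbb E\,|\hat L-L(x^*)|,$$
where the infimum is over studies and forecasts $\hat L$. Throughout,
$$n=\log(C/\sigma^2),\qquad \tau=\log T,\qquad \ell=\log(1/\delta).$$

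### 3.1 The price of a forecast

Put $b=\min\{\log M,\ 2n/\pi\}$ and
$$\Gamma(\tau)=\begin{cases}\dfrac n\pi\arcsin\dfrac b\tau-\dfrac{\tau-\sqrt{\tau^2-b^2}}2,&\tau\ge b,\\[3mm] \dfrac{n-\tau}2,&\tau\le b.\end{cases}\tag{1}$$

**Definition 3 (The ladder).** Define rungs $b=t_0>t_1>\cdots$ by $\int_{t_j}^b\rho=j$, where
$$\rho(t)=\frac{2nb/\pi-t^2}{2\pi t\sqrt{b^2-t^2}},\qquad 0<t<b.$$
Let $J$ be the first index with $t_J\le1/(2n)$, and let $S=\sum_{j\le J}t_j$. For $0\le j\le J$, train $\lceil Ct_je^{-t_j}/(2S)\rceil$ replicates at $(t_j/\tau)x^*$, and let $\bar Y_j$ be their mean loss. The forecast is $\sum_jw_j\bar Y_j$, with
$$w_j=\frac{4\tau t_j}{(\tau+t_j)^2}\,\frac{\Pi_j(\tau)}{\Pi_j(t_j)},\qquad \Pi_j(z)=\prod_{i\le J,\ i\ne j}\frac{z-t_i}{z+t_i}.$$

**Theorem 1 (Minimax forecast error).** *Let $n\ge2$, $\tau\ge1$ and $\Gamma=\Gamma(\tau)$.*

*(i) $\mathcal R\ge e^{-\Gamma}(2+\Gamma)^{-c}$.*

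*(ii) If $C\ge cn^2e^b$, the ladder respects the budget and the cap, and its root-mean-square error is at most $e^{-\Gamma}(2+\Gamma)^{c}$ for every $L\in\mathcal P$.*

*Proof.* Appendices B.1 and B.2.

The condition in (ii) lets the budget pay for one run per rung. At fixed $\sigma$ it holds for all large $C$. The proof of (ii) also covers signed mixtures of total variation at most $1$. Both proofs apply unchanged to any number of resources whose product is the cost.

Let $C_{\rm f}(T,\delta)$ be the infimum of the budgets for which $\mathcal R\le\delta$.

**Corollary 1 (Forecast price and largest run).** *Fix $\sigma$.*

*(i) As $\delta\to0$, uniformly over targets with $\tau\ge1$, we have $\log C_{\rm f}=(1+o(1))\Phi$. Here $\Phi=\tau+2\ell$ if $\ell\ge(\pi-2)\tau/4$. Otherwise*
$$\Phi=\frac\pi2\,\tau\sin\phi,\qquad\text{where}\quad\phi\sin\phi+\cos\phi-1=\frac{2\ell}\tau,\quad 0<\phi<\frac\pi2.$$
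*In particular, $\log C_{\rm f}=(\pi+o(1))\sqrt{\tau\ell}$ when $\ell=o(\tau)$.*

*(ii) The uncapped ladder's largest run costs $(C/\sigma^2)^{2/\pi}$. For a target at least that large, a cap $M=(C/\sigma^2)^\theta$ with $\theta<2/\pi$ loses at least the fraction $(1-\pi\theta/2)^2$ of the error exponent $\Gamma$.*

*Proof.* Appendix B.3.

**Table 1.** Values from Corollary 1, as powers of $T$. The last column is the cost $T/\delta^2$ of replicating the target run.

| Accuracy $\delta$ | Optimal budget | Largest run | Replication |
|---|---|---|---|
| $T^{-0.016}$ | $T^{0.393}$ | $T^{0.250}$ | $T^{1.031}$ |
| $T^{-0.064}$ | $T^{0.785}$ | $T^{0.500}$ | $T^{1.128}$ |
| $T^{-0.105}$ | $T^{1.000}$ | $T^{0.637}$ | $T^{1.211}$ |
| $T^{-0.285}$ | $T^{1.571}$ | $T^{1.000}$ | $T^{1.571}$ |

### 3.2 The price of the compute-optimal allocation

Now the study must output a point $\hat x$ on the isoFLOP curve $|x|=\tau$. Its *regret* is $L(\hat x)-\min_{|x|=\tau}L(x)$. Let $C_{\rm a}(T,\delta)$ be the infimum of the budgets for which some study has expected regret at most $\delta$ for every $L\in\mathcal P$.

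Forecasting the whole curve to accuracy $\delta$ suggests the constant $\pi$. Treating regret as a squared error suggests $\pi/\sqrt2=2.22\ldots$ The true constant lies strictly between them. Let $\xi=1.2470\ldots$ be the unique root in $(1,\infty)$ of
$$\frac{\xi}{\xi^2-1}+\arctan\xi=\pi,\qquad\text{and put}\qquad\chi=\frac{\xi^2}{\xi^2-1}=2.8016\ldots$$

**Theorem 2 (Allocation price).** *Fix $\sigma$, and let $\tau,\ell\to\infty$ with $\ell=o(\tau)$ and $\log\tau=o(\ell)$. Then*
$$\log C_{\rm a}(T,\delta)=(\chi+o(1))\sqrt{\log T\,\log(1/\delta)}.$$
*The upper bound is attained by a nonadaptive design and does not need the condition $\log\tau=o(\ell)$.*

*Proof.* Appendices B.4 and B.5.

The saving comes from positivity. If two laws nearly agree about the value of each other's optimum, their terms can vary only a little, on average, between the two optima. This constrains the difference of the laws on a half-plane of complex scales.

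### 3.3 Restricted TPP coverage

Along the ladder, the TPP ratio drifts from that of the smallest run toward the target's ratio $k_*=D_*/N_*$. The next result prices designs that cannot follow this drift. Write $\Gamma_n$ for (1) with $M=\infty$.

**Theorem 3 (Rays and fans).** *Let $n\ge2$ and $\tau\ge1$.*

*(i) Confine all runs to $K$ distinct rays $D=k_jN$, where $|\log k_j|$ and $|\log k_*|$ are at most $\tau/2$. With $d_j=|\log(k_*/k_j)|/\tau$,*
$$\frac12\prod_{j=1}^K\frac{d_j}9\ \le\ \lim_{C\to\infty}\mathcal R\ \le\ \prod_{j=1}^K2d_j .$$

*(ii) Confine all runs to the fan $|\log(D/N)|\le w$. Assume $x_1^*,x_2^*>0$, and put*
$$\tau_+=\tau+|\log k_*|,\qquad q=\frac{|\log k_*|}{\min(x_1^*,x_2^*)}.$$
*Then the lower bound of Theorem 1 holds with $\Gamma=\Gamma_{n+w}(\tau_+)$. If $w\ge qb^3/(2\tau_+^2)$ and $C\ge cn^2e^b$, a design in the fan attains the upper bound of Theorem 1 with $\Gamma=\Gamma_n(\tau_+)$.*

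*Consequently, for fixed $\sigma,w>0$, bounded $q$ and $1\ll\ell\ll\tau^{1/3}$, the forecast price within the fan is $\exp\big((\pi+o(1))\sqrt{\tau_+\ell}\big)$.*

*Proof.* Appendix B.6.

### 3.4 Other classes of scaling laws

**Proposition 1 (Bounded exponents and outer exponents).** *Fix $\sigma$, and let $\ell\to\infty$ with $\ell=o(\tau)$.*

*(i) If all exponents are known to lie in a fixed interval $[0,\bar\alpha]$ with $\bar\alpha>0$, then still*
$$\log C_{\rm f}\ge\Big(\frac{2\bar\alpha}{2\bar\alpha+1}-o(1)\Big)\pi\sqrt{\tau\ell}.$$

*(ii) Fix $\gamma_0\in(0,1]$. Enlarge the class to all laws $E+F^\gamma$ with unknown $F\in\mathcal P$, $E\in[0,1]$ and $\gamma\in[\gamma_0,1/\gamma_0]$. If $\ell\ge\log\tau$, then $\log C_{\rm f}=\Theta(\sqrt{\tau\ell})$.*

*Proof.* Appendix B.7.

The class in (ii) contains the forms of Kaplan et al. (2020), Droppo and Elibol (2021) and Videau et al. (2026).

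## 4 Discussion and conclusions

**Far extrapolation does not require a parametric form.** At fixed accuracy, the necessary budget grows more slowly than any power of the target compute. **Adaptivity does not improve the worst-case exponent,** for either the forecast or the allocation. **Coverage needs more ratios when the form is unknown.** Kricheli et al. (2026) recommend two well-separated ratios, which identify the five Chinchilla parameters. Over $\mathcal P$, two ratios leave an error of order $d_1d_2$ at any budget.

**What each claim rests on.** Theorem 1 and the inequalities of Theorem 3 are non-asymptotic. The statements about prices are limits in the stated regimes. None of them linearizes the law, and the paper reports no experiments.

**A design recipe.**

1. Take the largest run to cost $(C/\sigma^2)^{2/\pi}$. If the budget cannot pay for every rung at that size, impose a lower cap.
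2. Place the runs on the line from the smallest run to the target in $(\log N,\log D)$, with density $\rho$.
3. Give each rung compute proportional to its log-size, and forecast with the weights $w_j$.

**Limitations.** The bounds are worst-case, and particular laws may be much cheaper to extrapolate. The noise is independent and Gaussian with constant variance, $N$ and $D$ are real, and each run reports one loss. The ladder relies on many replicates and large weights, so it amplifies systematic departures from the model class. The lower bounds remain valid for every larger class. The constants $c$ are not optimized, and we have not determined the allocation constant when $\ell=O(\log\tau)$ or $\ell\asymp\tau$.

## A Appendix - notation reference

| Symbol | Meaning |
|---|---|
| $n,\ \tau,\ \ell$ | $\log(C/\sigma^2)$, $\log T$, $\log(1/\delta)$ |
| $b,\ \Gamma$ | Log-size of the top rung and error exponent, Eq. (1) |
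| $\rho,\ t_j,\ J,\ S,\ w_j,\ \Pi_j$ | The ladder, Definition 3 |
| $\mathbb H$ | The half-plane $\operatorname{Re}z>0$ |
| $g(s,t)$ | $\log\lvert(s+t)/(s-t)\rvert$, the Green function of $\mathbb H$ |
| $\Pi,\ \Pi_\infty$ | Product of $(z-t_j)/(z+t_j)$ over $0\le j\le J$, and over all $j\ge1$ |

## B Appendix - proofs and detailed derivations

Every $L\in\mathcal P$ extends holomorphically to $\mathbb H^2$ with $|L|\le1$. We use three classical facts; for the first two see Garnett (1981).

- **Poisson-Jensen.** If $F$ is bounded and holomorphic on $\mathbb H$ and vanishes at distinct points $\zeta_j>0$, then for $s>0$, $\log|F(s)|$ is at most the Poisson integral at $s$ of the boundary values of $\log|F|$, minus $\sum_jg(s,\zeta_j)$.
- **Paley-Wiener.** A function $h$ in the Hardy space $H^2(\mathbb H)$ is the Laplace transform of some $\varphi\in L^2(0,\infty)$, and $\int|h(s+iy)|^2dy=2\pi\int|\varphi(a)|^2e^{-2sa}da$ for $s\ge0$.
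- **Markov and Bernstein.** A polynomial of degree at most $m$ satisfies $\|P'\|\le m^2\|P\|$ and $|P'(0)|\le m\|P\|$, with supremum norms on $[-1,1]$.

### B.1 Appendix - The potential of the ladder

In this subsection $n$ and $b$ are any numbers with $1\le b\le2n/\pi$.

**Lemma 1 (Potential).** *For $s>0$,*
$$\int_0^bg(s,t)\rho(t)\,dt=\Gamma(s),\qquad\int_0^bt\rho(t)\,dt=\frac{nb}{2\pi}-\frac{b^2}8,$$
$$\frac n9\le\Gamma(s)\max\{1,s/b\}\le\frac n2.\tag{2}$$
*If $b=2n/\pi$, then $\Gamma(s)\ge(n-s)/2$ for all $s>0$.*

*Proof.* The substitution $t=b\sin\theta$ gives
$$\rho\,dt=\Big(\frac n{\pi^2\sin\theta}-\frac{b\sin\theta}{2\pi}\Big)d\theta,$$
and the first moment follows. For $s>b$ put $k=b/s$. Differentiation in $k$ verifies
$$\int_0^{\pi/2}\frac{g(1,k\sin\theta)}{\sin\theta}\,d\theta=\pi\arcsin k,\qquad\int_0^{\pi/2}g(1,k\sin\theta)\sin\theta\,d\theta=\pi\,\frac{1-\sqrt{1-k^2}}k.$$
These give the first line of (1). Continue that identity analytically in $s$ through the first quadrant, take real parts, and let $s$ descend vertically to a point of $(0,b]$. There the arcsine has real part $\pi/2$ and the square root is imaginary, which gives the second line.

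For $s\ge b$ and $\phi=\arcsin(b/s)$ we have $\Gamma=n\phi/\pi-(b/2)\tan(\phi/2)$. Then (2) follows from $b\le2n/\pi$, $\tan(\phi/2)\le2\phi/\pi$ and $b/s\le\phi\le\pi b/(2s)$. For $s\le b$ it is immediate. Finally, if $b=2n/\pi$ and $s>b$, then $\Gamma'(s)=-\frac12+\sqrt{s^2-b^2}/(2s)\ge-\frac12$. ∎

**Lemma 2 (Rungs).** *In the following sums, $i$ ranges over all rungs unless restricted.*

*(a) $\sum_{i\ne j}g(t_j,t_i)\le(n-t_j)/2$ for every $j$.*

*(b) $\sum_{i\ge1}g(s,t_i)\le\Gamma(s)$ for $s\ge b$.*

*(c) $\sum_{i\ne j}g(s,t_i)\ge\Gamma(s)-c\log(2+\Gamma(s))$ for every $j$ and every $s>0$.*

*(d) $J\le cn\log n$ and $\int t\rho-c\le S\le nb$. For $s\ge1$, $\sum_{i>J}g(s,t_i)\le c$.*

*Proof.* Each cell $[t_{i+1},t_i]$ has $\rho$-mass one. The function $g(s,\cdot)$ increases on $(0,s)$ and decreases on $(s,\infty)$. For (a) and (b), bound the term at $t_i$ by the integral over the adjacent cell on the side of $s$, and use Lemma 1.

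For (c), the integral over a cell that does not contain $s$ is at most the value of $g(s,\cdot)$ at its endpoint nearest to $s$. These endpoints are distinct. We discard at most two cells containing $s$ and at most one whose nearest endpoint is $t_j$. It remains to bound the integral over a single cell.

If $s\ge2b$, that integral is at most $\log3$. Otherwise use the variable $u=\log(b/t)$, in which the density is
$$t\rho(t)\le\frac n{\pi^2}\big(1+(2u)^{-1/2}\big).\tag{3}$$
For $v\ge1$, the set $\{g(s,\cdot)>v\}$ is an interval of $u$-length at most $2\log\coth(v/2)\le ce^{-v}$. By (3), its mass is at most $cne^{-v/2}$. The integral over one cell is therefore at most
$$1+\int_1^\infty\min\{1,cne^{-v/2}\}\,dv\le c\log n.$$
Since $s<2b$, (2) gives $n\le18\Gamma(s)$, and (c) follows.

For (d), integrating (3) up to $u=\log(2nb)$ bounds $J$. Monotonicity gives $\sum_{i\ge1}t_i\le\int t\rho\le\sum_{i\ge0}t_i$ and $\sum_{i>J}t_i\le\int_0^{1/(2n)}t\rho\le c$. These imply the bounds on $S$. The last claim follows because $g(s,t)\le ct$ for $s\ge1$ and $t\le1/2$. ∎

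Parts (a), (c) and (d) give, for $\tau\ge1$,
$$\frac1{|\Pi_j(t_j)|}\le e^{(n-t_j)/2},\qquad|\Pi(\tau)|\le|\Pi_j(\tau)|\le e^{-\Gamma(\tau)}(2+\Gamma(\tau))^c.\tag{4}$$

**Lemma 3 (Interpolation).** *If $F$ is holomorphic on $\mathbb H$ and $|F|\le1$, then $\big|F(\tau)-\sum_jw_jF(t_j)\big|\le|\Pi(\tau)|$.*

*Proof.* If $\tau$ is one of $t_0,\dots,t_J$, the formula is exact. Otherwise the residue theorem gives
$$\frac1{2\pi}\int_{\mathbb R}\frac{F(iy)}{\Pi(iy)}\,\frac{2\tau\,dy}{\tau^2+y^2}=\frac{F(\tau)}{\Pi(\tau)}-\sum_j\frac{F(t_j)}{\Pi'(t_j)}\,\frac{2\tau}{\tau^2-t_j^2}.$$
The left side has modulus at most $1$ because $|\Pi(iy)|=1$. Multiply by $\Pi(\tau)$ and use $\Pi'(t_j)=\Pi_j(t_j)/(2t_j)$. ∎

**Lemma 4 (Hidden signed mixtures).** *Let $\tau\ge b$. Let $G$ be holomorphic near $\overline{\mathbb H}$ and real on $(0,\infty)$, with $|G|\le1$ on $\overline{\mathbb H}$ and $|G'|\le A$ on $i\mathbb R$. Then*
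$$h(z)=\Pi_\infty(\tau z)\,G(z)\,\frac{z^2}{(1+z)^3}$$
*is the Laplace transform of a real $\varphi$ with $\|\varphi\|_1\le c(1+A+\Gamma(\tau))$. Moreover $|h(t/\tau)|\le n^ce^{(t-n)/2}$ for $0\le t\le b$, and for all $t\ge0$ if $b=2n/\pi$.*

*Proof.* The product converges because $\sum t_j<\infty$, and it is bounded by $1$ on $\mathbb H$. Hence $h\in H^2(\mathbb H)$ and $\|\varphi\|_2\le c$. Since $2t/\tau\le g(\tau,t)$ for $t<\tau$, Lemma 2(b) gives
$$\Big|\frac d{dy}\Pi_\infty(i\tau y)\Big|=\sum_{j\ge1}\frac{2\tau t_j}{t_j^2+\tau^2y^2}\le\frac{\Gamma(\tau)}{y^2}.$$
The factor $z^2$ cancels this singularity. So $y\mapsto h(iy)$ is Lipschitz, with derivative at most $c(1+A+\Gamma(\tau))/(1+|y|)$ in modulus. Plancherel's identity gives $\|a\varphi\|_2\le c(1+A+\Gamma(\tau))$, and Cauchy-Schwarz gives $\|\varphi\|_1\le\|(1+a)\varphi\|_2$. The last claim follows from Lemma 2(c) with $j=0$, Lemma 1 and $h(0)=0$. ∎

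### B.2 Appendix - Proof of Theorem 1 (Minimax forecast error)

**Step 1: The upper bound.** The ladder costs at most $C/2+(J+1)e^b\le C$, and its largest run costs $e^b\le M$. Apply Lemma 3 to $F(z)=L(zx^*/\tau)$. The bias is at most $\Delta:=\max_j|\Pi_j(\tau)|$. By (4), $|w_j|\le4(t_j/\tau)\Delta e^{(n-t_j)/2}$. The variance is therefore at most
$$\sum_jw_j^2\,\frac{2S\sigma^2e^{t_j}}{Ct_j}\le\frac{32\,\Delta^2S^2}{\tau^2}.$$
By Lemma 2(d) and (2), $S/\tau\le9\Gamma$ if $\tau\ge b$, and $S/\tau\le n^2\le81\Gamma^2$ otherwise. Now (4) proves (ii).

**Step 2: Indistinguishable laws.** Suppose that $L_+,L_-\in\mathcal P$ satisfy
$$|L_+(x)-L_-(x)|\le e^{(|x|-n)/2}\quad\text{at every permitted run }x.\tag{5}$$
By the chain rule, the Kullback-Leibler divergence between the two distributions of any adaptive study is at most
$$\frac1{2\sigma^2}\,\mathbb E\sum_ie^{|x^{(i)}|-n}\le\frac{Ce^{-n}}{2\sigma^2}=\frac12.$$
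By Pinsker's inequality, every test between the two laws errs with probability at least $1/4$ under one of them. Hence $\mathcal R\ge|L_+(x^*)-L_-(x^*)|/8$.

**Step 3: A hidden function.** We construct a real $\varphi$ with $\|\varphi\|_1\le1$ whose Laplace transform $f$ satisfies
$$|f(t)|\le e^{(t-n)/2}\quad(0\le t\le\log M),\qquad f(\tau)\ge e^{-\Gamma}(2+\Gamma)^{-c}.\tag{6}$$

We first allow an extra factor $n^{c_1}$ in the first inequality, and any $n\ge\pi/2$. If $\tau\ge b$, take $G=1$ in Lemma 4 and put $f(t)=h(t/\tau)/(c(1+\Gamma))$. Either $b=\log M$ or $b=2n/\pi$, so the lemma covers all $t\le\log M$. Lemma 2(b) gives $h(1)\ge e^{-\Gamma}/8$. If $\tau<b$, use this construction with $n_0=\pi\tau/2<n$ and no cap, and multiply the result by $e^{-(n-n_0)/2}$.

To remove the extra factor, rewrite (1) as
$$\Gamma=\frac12\int_0^{\min(b,\tau)}\frac{2n/\pi-v}{\sqrt{\tau^2-v^2}}\,dv.\tag{7}$$
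Where the upper limit moves with $n$, the integrand vanishes at that limit. At fixed $M$ and $\tau$, it follows that
$$\frac{\partial\Gamma}{\partial n}=\frac1\pi\arcsin\min\{1,b/\tau\}.\tag{8}$$
Run the construction at $n'=n+c_2\log n$, with $c_2$ large enough that $(n')^{c_1}e^{-n'/2}\le e^{-n/2}$ for all $n\ge2$. By (8) and (2), the exponent increases by at most $c\,\Gamma\log n/n$. This is at most $c\log(2+\Gamma)$, because $\Gamma\le n$ and $\log(2+u)/u$ is decreasing. This proves (6).

**Step 4: Conclusion.** Let $\varphi_\pm$ be the positive and negative parts of $\varphi$, and put $L_\pm(x)=\int e^{-a|x|}\varphi_\pm(a)\,da$. Both laws lie in $\mathcal P$, and their difference is $f(|x|)$. Step 2 and (6) prove (i). ∎

### B.3 Appendix - Proof of Corollary 1 (Forecast price and largest run)

Substituting $2n/\pi=\tau\sin\phi$ in (1) shows that $\Phi$ is the value of $n$ at which $\Gamma_n(\tau)=\ell$. By (8), $\Gamma_n(\tau)$ is convex and increasing in $n$, and it vanishes at $n=0$. For fixed $\epsilon>0$, it is thus at least $(1+\epsilon)\ell$ at $n=(1+\epsilon)\Phi$ and at most $(1-\epsilon)\ell$ at $n=(1-\epsilon)\Phi$. Since $\Phi\ge2\ell\to\infty$, Theorem 1 applies at both budgets and gives (i). As $\phi\to0$ we have $\ell\sim\tau\phi^2/4$, so $\Phi\sim\pi\sqrt{\tau\ell}$.

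For (ii), the cap removes the range $\theta n<v<2n/\pi$ from (7). That range carries the fraction $(1-\pi\theta/2)^2$ of $\int_0^{2n/\pi}(2n/\pi-v)\,dv$. The increasing weight $(\tau^2-v^2)^{-1/2}$ can only enlarge this fraction. ∎

### B.4 Appendix - Proof of Theorem 2 (Allocation price), upper bound

In this subsection and the next, put $n=\chi\sqrt{\tau\ell}$ and $b=2n/\pi$. The budgets used will be $e^{n+o(n)}$. We have $\ell=o(n)$, $n=o(\tau)$ and $\int t\rho=n^2/(2\pi^2)$. The definitions of $\xi$ and $\chi$ give
$$(\chi-1)\xi=\chi/\xi=\pi-\arctan\xi.\tag{9}$$

**Step 1: A grid of directions.** Cover $[\delta,1-\delta]$ by $O(\ell)$ intervals of the form $[2^{-i-1},2^{-i}]$, $i\ge1$, and their reflections about $1/2$. Put $2m^2+1$ equally spaced points in each, where $m=\lceil2n\rceil$.

Let $u$ be holomorphic with $|u|\le1$ on the strip $0<\operatorname{Re}p<1$. For each interval, the concentric disc of twice its radius lies in the strip. So the Taylor polynomial of degree $m$ is within $2^{-m}$ of $u$ on the interval. By Markov's inequality, the supremum of that polynomial is at most twice its maximum on the grid. Hence
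$$\sup_{[\delta,1-\delta]}|u|\le2\max_{\rm grid}|u|+3\cdot2^{-m}.\tag{10}$$

**Step 2: The study.** Put $\epsilon_j=\delta e^{(t_j-n)/2}/(J+1)$, which exceeds $2^{-m}$ for large $n$. For each $j\le J$ and each grid point $p$, train $\lceil4n\sigma^2/\epsilon_j^2\rceil$ replicates at $t_j(p,1-p)$. The total cost is $n^{O(1)}e^{n+2\ell}=e^{n+o(n)}$. With probability at least $1-\delta$, every mean is within $\epsilon_j$ of its expectation. We work on this event.

Choose $\hat L\in\mathcal P$ within $2\epsilon_j$ of every mean, and let $\hat\mu$ be its measure. Choosing from a countable dense family makes the choice measurable. For $f=L-\hat L$, (10) gives
$$|f(t_jp,\ t_j(1-p))|\le c\,\epsilon_j\qquad(\delta\le p\le1-\delta).\tag{11}$$
Output a minimizer $x'$ of $\hat L$ on the segment $\{\tau(p,1-p):\delta\le p\le1-\delta\}$. Let $x$ minimize $L$ on the same segment. Since $L$ is convex with values in $[0,1]$, $L(x)$ exceeds the minimum over the full isoFLOP curve by at most $2\delta$. It suffices to show that
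$$r:=[L(x')-L(x)]+[\hat L(x)-\hat L(x')]\le c\,\delta.$$
Both brackets are nonnegative.

**Step 3: A bound on a half-plane.** Write $a=(\alpha,\beta)$. The value of $L$ at the midpoint of $x$ and $x'$ is at least $L(x)$, so
$$L(x')-L(x)\ge L(x')+L(x)-2L\Big(\frac{x+x'}2\Big)=\int\big(e^{-a\cdot x/2}-e^{-a\cdot x'/2}\big)^2d\mu.$$
The same argument applies to $\hat L$. Thus the integral of this square against $\mu+\hat\mu$ is at most $r$.

Define $h(z)=f(zx')-f(zx)$. Then $h(1)=r$, and $|h|\le4$ on $\overline{\mathbb H}$. For $\operatorname{Re}z\ge1/2$ and $v,v'\ge0$,
$$|e^{-zv}-e^{-zv'}|\le2|z|\,|e^{-v/2}-e^{-v'/2}|.$$
Cauchy-Schwarz therefore gives $|h(z)|\le c|z|\sqrt r$ on $\operatorname{Re}z\ge1/2$.

Now put
$$\tilde h(z)=h(z)-\sum_{j\le J}h(t_j/\tau)\,\frac{\Pi_j(\tau z)}{\Pi_j(t_j)}.$$
This function vanishes at every $t_j/\tau$ with $j\le J$. By (4) and (11), $|\tilde h-h|\le c\delta$ on $\overline{\mathbb H}$. We may assume that $r$ exceeds a large multiple of $\delta$. Then
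$$\tilde h(1)\ge r/2,\qquad|\tilde h|\le c\ \text{ on }\overline{\mathbb H},\qquad|\tilde h(z)|\le c|z|\sqrt r\ \text{ on }\operatorname{Re}z=\tfrac12.$$

**Step 4: A change of variable.** Let
$$Z(\zeta)=\frac{(\chi-1)\zeta+\arctan\zeta}\pi.$$
This maps $\mathbb H$ into $\mathbb H$, and its boundary values satisfy $\operatorname{Re}Z(iy)=1/2$ for $|y|>1$. On the positive axis it is increasing, with $Z(\zeta)\le\chi\zeta/\pi$. By (9), $Z(\xi)=1$.

The function $F=\tilde h(Z)/(1+Z)$ is bounded by $c$ on $\mathbb H$, and by $c\sqrt r$ on the boundary set $\{iy:|y|>1\}$. That set has harmonic measure $(2/\pi)\arctan\xi$ at $\xi$. Also, $F$ has zeros $\zeta_j\in(0,\xi)$ with $\zeta_j\ge\pi t_j/(\chi\tau)$. By Lemma 2(d),
$$\sum_jg(\xi,\zeta_j)\ge\frac2\xi\sum_j\zeta_j\ge\frac{2\pi S}{\chi\xi\tau}\ge\frac{\chi\,\ell}{\pi\xi}-c.$$
The Poisson-Jensen inequality at $\xi$ now reads
$$\log r\le\frac{\arctan\xi}\pi\log r-\frac{\chi\,\ell}{\pi\xi}+c.$$
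By (9), $1-(\arctan\xi)/\pi=\chi/(\pi\xi)$, so $r\le c\delta$. The failure event adds at most $\delta$ to the expected regret. Replacing $\delta$ by $\delta/c$ completes the upper bound. ∎

### B.5 Appendix - Proof of Theorem 2 (Allocation price), lower bound

We construct a function that nearly attains equality in Step 4 above, and turn it into two laws whose optima lie on opposite sides of the diagonal. Put $\lambda=\chi/\pi$.

**Step 1: An oscillatory integral.** Let $v(u)=-\frac12(1-u^2)_+$ and
$$Q(k)=\frac1{\pi i}\int_{\mathbb R}\frac{v(u)}{u-k}\,du,\qquad\operatorname{Im}k>0.$$
Then $\operatorname{Re}Q\le0$ is the Poisson integral of $v$. The function $Q$ extends boundedly and continuously to the real axis, and $Q(-\bar k)=\overline{Q(k)}$. For $z\in\mathbb H$ define
$$U(z)=\int_{\mathbb R}\exp\big(\ell\,[-zk^2+2i\lambda k+Q(k)]\big)\,dk.$$
This is holomorphic, and real for real $z$. Gaussian decay lets us move the contour to any line $\operatorname{Im}k=y\ge0$. We claim that
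$$|U(z)|\le\sqrt{\frac{\pi}{\ell\operatorname{Re}z}}\ e^{-\lambda^2\ell\operatorname{Re}(1/z)}\quad(z\in\mathbb H),\tag{12}$$
$$|U(z)|\le ce^{-\ell/2}\quad(\operatorname{Re}z\ge\tfrac12),\qquad U(1)=e^{-\ell+o(\ell)}.\tag{13}$$

For (12), take $y=\lambda\operatorname{Re}z/|z|^2$, use $\operatorname{Re}Q\le0$, and evaluate the Gaussian integral. For the first part of (13), the integrand on the real axis has modulus at most $e^{-\ell\max(1,k^2)/2}$.

For the second part, put $\Psi(k)=-k^2+2i\lambda k+Q(k)$. Evaluating the Poisson integral gives
$$\Psi(iy)=y^2-2\lambda y-\frac{(1+y^2)\arctan(1/y)-y}\pi.$$
At $y=1/\xi$, (9) shows that this expression equals $-1$ and has derivative $(2/\pi)(\chi/\xi^2-\chi+1)=0$. As a distribution, $v''$ is the indicator of $(-1,1)$ minus unit masses at $\pm1$. Its Poisson integral is at most $1$, so $\partial_u^2\operatorname{Re}\Psi(u+iy)\le-1$. It follows that
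$$\operatorname{Re}\Psi(u+i/\xi)\le-1-u^2/2.$$
By symmetry $\Psi''(i/\xi)$ is real, and it is at most $-1$. Laplace's method on this line gives $U(1)\sim c\,\ell^{-1/2}e^{-\ell}$, which proves (13).

**Step 2: The extremal function.** Put $z'=z+(1-z)/\ell$ and
$$G(z)=\tfrac13\,U(z')\,e^{\lambda^2\ell/z'}.$$
By (12), $|G|\le1$ on $\operatorname{Re}z\ge-1/(2\ell)$. Cauchy's estimate gives $|G'|\le2\ell$ on $i\mathbb R$. Define
$$h(z)=e^{-z}\,\Pi_\infty(\tau z)\,G(z)\,\frac{z^2}{(1+z)^3}.$$
By (2), $\Gamma(\tau)\le c\ell$. So Lemma 4 shows that $h$ is the Laplace transform of a real $\varphi$ supported in $[1,\infty)$, with
$$\|\varphi\|_1\le c\ell,\qquad|h(t/\tau)|\le n^ce^{(t-n)/2}\quad(t\ge0).\tag{14}$$

We have $\sum_{j\ge1}2t_j/\tau=\lambda^2\ell+o(1)$ and $t_j/\tau\le b/\tau=o(1)$. Expanding the logarithm of each factor gives, uniformly on $\operatorname{Re}z\ge1/2$,
$$\log|\Pi_\infty(\tau z)|=-\lambda^2\ell\operatorname{Re}(1/z)+o(\ell).$$
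On $\operatorname{Re}z=1/2$ we have $\operatorname{Re}z'\ge1/2$ and $|1/z'-1/z|\le2/\ell$. Thus (13) gives $|h(z)|\le e^{-\ell/2+o(\ell)}/|1+z|$ on that line. We apply Paley-Wiener on the line and Cauchy-Schwarz on $[0,\ell]$. Evaluating also at $z=z'=1$, we obtain
$$\int_0^\ell|\varphi(a)|e^{-a/2}\,da\le e^{-\ell/2+o(\ell)},\qquad H:=h(1)=e^{-\ell+o(\ell)}.\tag{15}$$

**Step 3: Two laws.** Let $m=\lceil n\rceil$. The assumption $\log\tau=o(\ell)$ gives $m=e^{o(\ell)}$. By Bernstein's inequality and the Hahn-Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ with $\|\nu\|\le m$ and $\int P\,d\nu=P'(0)$ for all polynomials of degree at most $m$. Taking its odd part, we may assume that $|\nu|$ is even. Taylor expansion gives, for large $n$,
$$\Big|\int e^{us}\,d\nu(u)-s\Big|\le e^{-n}|s|\qquad(|s|\le1).\tag{16}$$

Use the coordinates $t=|x|/\tau$ and $s=(x_1-x_2)/\tau$. Put $\eta(a)=\min\{1,e^{(a-\ell)/2}\}$ and
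$$f(t,s)=\iint\frac{\varphi(a)}{\eta(a)}\,e^{-at+\eta(a)us}\,d\nu(u)\,da.$$
Let $F(t,s)$ be the same integral with $|\varphi|$ and $|\nu|$ in place of $\varphi$ and $\nu$. Each term is a power law with exponents $(a\mp\eta(a)u)/\tau$, which are nonnegative because $a\ge1$. By (14) and (15),
$$W:=1+F(0,0)\le1+m\int\frac{|\varphi|}\eta\le e^{o(\ell)}.$$
The laws $L_\pm=(F\pm f)/(2W)$ lie in $\mathcal P$. By (16),
$$f(t,s)=s\,h(t)+O(\ell e^{-n})\qquad(|s|\le t\le1).\tag{17}$$

Take the budget $C=\sigma^2e^nn^{-c_3}$. Every affordable run has $t\le1$. For a large constant $c_3$, (14) and (17) give (5) with $\log(C/\sigma^2)$ in place of $n$. So every test between $L_+$ and $L_-$ errs with probability at least $1/4$ under one of them.

**Step 4: The cost of choosing the wrong side.** Since $|\nu|$ is even and $0\le\cosh u-1\le u^2$ on $[-1,1]$,
$$0\le F(1,s)-F(1,0)\le Vs^2,\qquad V:=m\int|\varphi(a)|\,\eta(a)\,e^{-a}\,da.$$
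Splitting the integral at $a=\ell$ and using (14) and (15) gives $V\le e^{-\ell+o(\ell)}$.

Under $L_+$, compare any choice $s\ge0$ with the point $s=-H/(2(V+H))$. By (17), the regret is at least
$$\frac1{2W}\Big(\frac{H^2}{4(V+H)}-O(\ell e^{-n})\Big)\ge e^{-\ell-o(\ell)}.$$
The same holds under $L_-$ for any choice $s\le0$. The sign of the chosen $s$ is a test between the two laws, so every study has worst-case expected regret at least $e^{-\ell-o(\ell)}$.

Apply this with $(1-\epsilon)\ell$ in place of $\ell$. The regret then exceeds $\delta$ at a budget with logarithm $(\chi+o(1))\sqrt{(1-\epsilon)\tau\ell}$. Letting $\epsilon\to0$ completes the proof. ∎

### B.6 Appendix - Proof of Theorem 3 (Rays and fans)

**Step 1: Rays, lower bound.** The function
$$f=\prod_{j=1}^K\frac{N^{-1/\tau}-k_j^{1/\tau}D^{-1/\tau}}{1+k_j^{1/\tau}}$$
is a signed mixture of total variation at most $1$, so it is the difference of two laws in $\mathcal P$. It vanishes on every permitted ray, so $\mathcal R\ge|f(x^*)|/2$. We have $x_1^*\le3\tau/4$, and $|1-e^u|\ge(1-e^{-1})|u|$ for $|u|\le1$. The $j$-th factor at the target therefore has modulus at least
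$$\frac{e^{-3/4}(1-e^{-1})}{1+e^{1/2}}\,d_j\ge\frac{d_j}9.$$

**Step 2: Rays, upper bound.** Let $u(v)=L\big(\frac{\tau-v}2,\frac{\tau+v}2\big)$. For $|v|\le\tau/2$,
$$|u^{(K)}(v)|\le\sup_{a\ge0}a^Ke^{-a\tau/2}\le K!\,(2/\tau)^K.$$
As $C\to\infty$, replication determines each $u(\log k_j)$ to any accuracy. Lagrange interpolation at these $K$ points has error at most $\prod_j2d_j$ at $\log k_*$.

**Step 3: Fans.** By symmetry assume $x_1^*\ge x_2^*$, so that $\tau_+=2x_1^*$. For the lower bound, take $f$ from (6) with parameters $n+w$ and $\tau_+$. In the fan $2x_1\le|x|+w$, so two laws differing by $f(2x_1)$ satisfy (5). At the target they differ by $f(\tau_+)$.

For the upper bound, use the curve
$$x(z)=\Big(\frac z2,\ \frac{z/2}{1+qz^2/\tau_+^2}\Big).$$
The reciprocal of its second coordinate is $2/z+2qz/\tau_+^2$, so the curve maps $\mathbb H$ into $\mathbb H^2$. It passes through $x^*$ at $z=\tau_+$. For $0\le t\le b$,
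$$|x(t)|\le t,\qquad0\le x_1(t)-x_2(t)\le\frac{qb^3}{2\tau_+^2}\le w.$$
Place the rungs at $x(t_j)$, keeping the numbers of replicates. Step 1 of Appendix B.2 then applies to $F(z)=L(x(z))$ with target $\tau_+$.

In the stated regime $b=O(\sqrt{\tau\ell})$, so $b^3/\tau_+^2\to0$. The price follows as in Appendix B.3. ∎

### B.7 Appendix - Proof of Proposition 1 (Bounded exponents and outer exponents)

**Step 1: Bounded exponents.** Let $n$ be of order $\sqrt{\tau\ell}$, and put $s=(n+2)/(2\bar\alpha)$. Take $\varphi$ and $f$ from (6) with parameters $n+2+s$ and $\tau+s$, and define
$$\tilde f(t)=\int_0^{\bar\alpha}\varphi(a)e^{-a(t+s)}\,da.$$
This differs from $f(t+s)$ by at most $e^{-n/2-1}$, so $|\tilde f(t)|\le e^{(t-n)/2}$ for all $t\ge0$. Since $n=o(\tau)$, (1) gives
$$\tilde f(\tau)\ge\exp\Big(-(1+o(1))\Big(1+\frac1{2\bar\alpha}\Big)^2\frac{n^2}{\pi^2\tau}\Big).$$
Steps 2 and 4 of Appendix B.2 now prove (i).

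**Step 2: Outer exponents, the study.** The lower bound in (ii) holds because the class contains $\mathcal P$. For the upper bound, constants may depend on $\gamma_0$. Restrict all functions to the line $s\mapsto sx^*/\tau$.

For $s\ge1$ and $1\le k\le3$, Hölder's inequality gives $|F^{(k)}|\le cF^{1-\gamma_0/6}$. Hence
$$|L^{(k)}|\le cF^{\gamma_0/2}\le c.\tag{18}$$
Take the rungs for $n=c_4\sqrt{\tau\ell}$ and $b=2n/\pi$, with $c_4$ a large constant, and put $s_j=1+t_j$. Measure the loss to accuracy $e^{-3n}$ at $s_j$, $s_j+e^{-n}$ and $s_j+2e^{-n}$ for $j\le J$, with total failure probability at most $\delta$. This costs $e^{O(n)}$.

Forecast with any law in the class that fits the measurements to twice that accuracy. By (18) and Taylor's theorem, two such laws $L_1,L_2$ have values and first two derivatives within $ce^{-n}$ of each other at every $s_j$. It remains to show that $|L_1(\tau)-L_2(\tau)|\le c\delta$.

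**Step 3: Comparing slopes.** Each $P_i=-L_i'$ is nonnegative and nonincreasing, because $F_i^{\gamma_i}$ is log-convex. Recall that $\tau\delta\le1$. If $\min_iP_i(s_0)<\delta^2$, then both laws change by at most $2\delta$ on $[s_0,\tau]$, and we are done.

Otherwise let $s_*$ be the last point of $[s_0,\tau]$ at which both $P_i\ge\delta^2$. On $[1,s_*]$, (18) and $P_i=\gamma_iF_i^{\gamma_i-1}|F_i'|$ give $F_i\ge\delta^c$ and $|F_i'|\ge\delta^c$. Consider
$$X=F_1F_1'F_2F_2'\,\Big(\frac{P_1'}{P_1}-\frac{P_2'}{P_2}\Big).$$
Since $P_i'/P_i=(\gamma_i-1)F_i'/F_i+F_i''/F_i'$, the function $X$ is a polynomial in the $F_i$ and their first two derivatives. It is therefore holomorphic and bounded by $c$ on $\operatorname{Re}s>1$. At the rungs, $|X(s_j)|\le ce^{-n}\delta^{-4}$.

Apply Lemma 3 to $X(1+\cdot)/c$ at points of $[b,\tau]$. By (4) the weights are at most $e^{n/2}$ in modulus, and by (2) we have $\Gamma\ge2c_4^2\ell/(9\pi)$ at these points. Hence $|X|\le\delta^{c_4^2/15}$ on $[s_0,\tau]$ for small $\delta$.

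For large $c_4$, this gives $|(\log(P_1/P_2))'|\le\delta^2$ on $[s_0,s_*]$, and so $P_1/P_2=1+O(\delta)$ there. If $s_*<\tau$, both slopes are at most $2\delta^2$ beyond $s_*$. Integrating the slopes from $s_0$ to $\tau$ gives $|L_1(\tau)-L_2(\tau)|\le c\delta$. Replacing $\delta$ by $\delta/c$ proves (ii). ∎
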